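\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\serial}{\mathbf{L}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}

\title{Tight Communication Bounds for\\Distributed Online Learning under Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $k$ local learners that sample from a common, arbitrarily changing distribution for $T$ rounds and want to predict as well as one serial learner that sees all inputs. Kamp et al.\ proposed that the communication spent on this should scale with the serial loss bound $\serial$, and they asked for protocols for general settings and for tighter bounds. We determine the right scaling for convex Lipschitz losses in dimension $d$, with $\serial$ the serial tracking regret bound. Up to logarithmic factors it is $d\serial^2/T$ messages. If the optimal model changes fewer than $S$ times, this is at most $kdS$, however long the streams are and however often the distribution changes. Our protocol achieves this without knowing the drift, and it retains the dimension-free serial regret whenever $d\serial^2\leq T^2$. Matching lower bounds on the Euclidean ball show that no protocol retains it substantially beyond this range, and that a small constant times $d\serial^2/T$ messages are, in the worst case, no better than none.
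\end{abstract}

\section{Introduction}
A \defemph{distributed online learning system} serves $k$ data streams with $k$ local learners. If the learners pool their inputs in every round, they can hope to predict as well as a single serial learner, but they send $\Omega(kT)$ messages in $T$ rounds. If they never communicate, their regret can be larger by a factor of $\sqrt{k}$. \citet{kamp2019} proposed that a protocol should retain the serial loss bound and that its communication should be governed by this bound instead of by the time horizon. They gave an example in a specific setting and left two tasks open: to treat more general settings and to tighten the communication bound.
Both are most pressing under \defemph{concept drift}. A change of the distribution can be too weak for any single learner to notice and still be costly for the system, so it seems that the learners have to keep communicating just to find out whether they need to.
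In this paper we solve both tasks, up to logarithmic factors, for convex Lipschitz losses in dimension $d$ and arbitrary drift. The communication needed to retain a serial tracking regret bound $\serial$ turns out to be $d\serial^2/T$. We give a protocol that attains this amount without knowing $\serial$, and we prove a matching lower bound for all protocols. Together, the two results also determine when the two goals of \citet{kamp2019} are compatible.

\section{Performance Bounds under Concept Drift}
In round $t\in[T]$, each learner $l\in[k]$, where $k\geq2$, uses a model $w_{t,l}$ from a compact convex set $W\subset\R^d$ with non-empty interior. It then observes an input $z_{t,l}$, drawn independently from a distribution $\cD_t$, and suffers the loss $f(z_{t,l},w_{t,l})$. The horizon $T$ is known. The sequence $\cD_1,\dots,\cD_T$ is fixed in advance, but it is unknown and unrestricted. Between rounds the learners may exchange messages, each of which has one receiver. The \defemph{communication} $C_P(T,k)$ of a protocol $P$ is its number of messages. The messages of our protocol consist of $\bigO(d)$ real numbers, i.e., they have the size of a model. The lower bounds allow messages of any size.

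We make the standard assumptions of mirror descent. For some norm $\|\cdot\|$ with dual $\|\cdot\|_*$, each $f(z,\cdot)$ is convex with subgradients $\|\nabla f(z,w)\|_*\leq1$ on $W$, and there is a continuous $\psi:W\to[0,1]$ that is $1$-strongly convex with respect to $\|\cdot\|$. Other constants are covered by rescaling. It follows that $W$ has diameter at most $\sqrt8<3$. On any $m$ inputs, online mirror descent with regularizer $\psi$ has a loss at most $2\sqrt m$ above that of any fixed model, and its state is one vector in $\R^d$ \citep{shalev2012}. The Euclidean unit ball with $\psi(w)=\|w\|_2^2/2$ gives stochastic gradient descent.

Let $F_t(w)=\E_{z\sim\cD_t}f(z,w)$, assumed finite, and let $\delta_t(w)=F_t(w)-\min_WF_t\in[0,3]$ be the \defemph{excess loss} of $w$. We measure a protocol by its \defemph{regret}
\[
R_P(T,k)=\sum_{t=1}^T\sum_{l=1}^k\delta_t(w_{t,l})\enspace .
\]
For a sequence of reference models $u=(u_1,\dots,u_T)$, let $S_u$ be the number of maximal intervals on which it is constant. A serial learner that processes the $kT$ inputs one by one can stay within $\bigO(\sqrt{S_ukT})$ of the loss of every such sequence simultaneously \citep[Theorem~2.2]{pasteris2024}; see \citet{herbster1998} and \citet{daniely2015} for earlier tracking bounds. Its expected regret is thus at most a constant times the \defemph{serial loss bound}
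\begin{equation}\label{eq:serial}
\serial=\min_{u\in W^T}\left(k\sum_{t=1}^T\delta_t(u_t)+\sqrt{S_ukT}\right)\enspace .
\end{equation}
We call $S=\serial^2/(kT)\geq1$ the \defemph{effective number of concepts}. If the optimal model changes fewer than $m$ times, then $S\leq m$, even if the distribution changes in every round. Gradual drift is covered as well. If $V=\sum_{t>1}\sup_W|F_t-F_{t-1}|$ is the variation studied by \citet{besbes2015}, then reference sequences with equally long pieces give $S\in\bigO(1+(V^2kT)^{1/3})$.

Periodic protocols \citep{dekel2012} communicate regardless of the drift. For dynamic averaging \citep{kamp2014}, \citet{kamp2019} bound the communication by a multiple of $k$ times the cumulative loss, and \citet{kamp2016} extend this to kernels. On noisy data this bound is linear in $T$, and the comparison with the serial learner assumes a fixed distribution. For a fixed distribution, logarithmically many model changes are in fact enough (\citealp{sherman2021}; see \citealp{salgia2023} for a distributed protocol). Communication that is almost independent of $T$ is also known for linear bandits with a fixed parameter \citep{wang2020}. Under drift, \citet{ganguly2022} obtain tracking bounds by synchronizing in every round. For a single learner with smooth adversarial losses, \citet{mhaisen2026} bound the tracking regret plus the number of model changes by about $\sqrt{S_uT}$, which still grows polynomially with $T$. If the local inputs are themselves adversarial, communication does not improve the worst-case regret at all \citep{patel2023}. We are not aware of an earlier protocol that retains~\eqref{eq:serial} with communication proportional to $S$. We use the criteria of \citet{kamp2019}, applied to regret and relaxed by powers of $\log(kT)$, which $\softO$ hides.
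\begin{df}
On a family of distribution sequences with serial loss bound at most $\serial$, a protocol $P$ is \defemph{consistent} if $\E R_P(T,k)\in\softO(\serial)$ and \defemph{adaptive} if $\E C_P(T,k)\in\softO(k\serial)$. It is \defemph{efficient} if it is both.
\end{df}

\section{A Consistent Protocol with Optimal Communication}
In our protocol, denoted \defemph{dynamic centering}, all learners use the mean of a log-concave density on $W$. Time is divided into \defemph{epochs} and epochs into \defemph{blocks}. The density is updated after each block and reset after each epoch. Two mechanisms keep the communication low. First, the streams are monitored by audits that typically involve few learners for a short time window and many for a long one. A block therefore costs only $\softO(k)$ messages on average. Second, each update uses two tangents of the loss. This makes a large gradient either certify excess loss or remove mass from the density, so that $\softO(d)$ blocks per concept suffice.

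The construction borrows several ideas. Exponential weights with a strongly convex regularizer are used in this scaling for private optimization \citep{gopi2023}, and cuts near the mean go back to the center of gravity method \citep{grunbaum1960,bertsimas2004}. Random tests on many time scales detect drift in \citet{auer2019} and \citet{wei2021}. Our random audit sizes are a form of precision sampling \citep{andoni2011}, and the state of an online algorithm is passed between parties in \citet{balcan2012}.

Let $h=\lfloor k/2\rfloor$. Learners $1,\dots,h$ are \defemph{scouts}, learners $h+1,\dots,2h$ are \defemph{witnesses}, and learner $1$ also acts as coordinator. Scouts and witnesses store the inputs and models of the current epoch. We set
\[
\Lambda=\lceil\log_2(kT)\rceil,\quad \lambda=10\sqrt\Lambda,\quad \epsilon=10^{-6},\quad M=\frac{600\,d\Lambda}{\epsilon},\quad \rho=\frac1{4\sqrt d}\enspace ,
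\]
without any attempt to optimize constants. The $j$-th epoch uses the parameters
\[
n=h+\left\lceil\frac{16T}{Mj}\right\rceil,\quad \nu=\lambda\sqrt{\frac nh},\quad \theta=2\Lambda\nu,\quad \gamma=\frac{\epsilon}{\rho\theta},\quad K=K_j=M\rho\theta\enspace ,
\]
and it starts with the density $p\propto e^{-d\psi}$ on $W$. At the start of each block, the coordinator sends the mean $c$ of $p$ to all learners, who use it throughout the block. We write $c_t$ for the model used in round $t$. Let $Q$ be $d$ times the covariance matrix of $p$, and let $|x|_Q=\sqrt{x^\top Qx}$. Only the coordinator needs $p$ and $Q$.

A \defemph{dyadic interval} is a set $\{a2^i+1,\dots,(a+1)2^i\}\subseteq[T]$ with integers $a,i\geq0$. There are at most $2T$ of them, with at most $\Lambda$ different lengths. Every interval is partitioned by its maximal dyadic subintervals, of which there are at most $2\Lambda$. After each round, the coordinator performs an \defemph{audit} of every dyadic interval $I$ that ends in this round and lies in the current epoch. It draws a fresh $U$ uniformly from $(0,1]$ and sets
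\begin{equation}\label{eq:group}
g=\min\left\{h,\left\lceil\frac{h|I|}{nU}\right\rceil\right\},\qquad \eta=\lambda\sqrt{\frac{|I|}{g}}\leq\max\left\{\lambda\sqrt{\frac{|I|}{h}},\ \nu\sqrt U\right\}\enspace .
\end{equation}
A token then travels through the scouts $1,\dots,g$ and back to the coordinator. This takes at most $2(g-1)$ messages, and in particular none if $g=1$. The token carries a fresh instance of mirror descent, tuned to $g|I|$ inputs, to which each scout feeds its inputs from $I$. Let $v_{t,l}$ be the model of this instance just before it receives $z_{t,l}$. The token also accumulates
\[
\widehat G_I=\frac1g\sum_{l=1}^g\sum_{t\in I}\nabla f(z_{t,l},c_t),\qquad Y_I=\frac1g\sum_{l=1}^g\sum_{t\in I}\bigl(f(z_{t,l},c_t)-f(z_{t,l},v_{t,l})\bigr)\enspace .
\]
The audit raises an \defemph{alarm} if $Y_I>2\eta+K\sqrt{\Lambda U}$. After all audits of the round, the coordinator forms the sum $\widehat G$ of the vectors $\widehat G_I$ over the maximal dyadic subintervals $I$ of the elapsed part of the block. There is a \defemph{violation} if $|\widehat G|_Q>4\theta$.

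A block $B$ ends at a violation, at an alarm, after $n$ rounds, or in round $T$, whichever comes first. It is followed by a \defemph{synchronization}. The coordinator sends the witnesses the probe $y=c-\rho\,Q\widehat G/|\widehat G|_Q$ if there was a violation, and $y=c$ otherwise. Consider the convex function
\[
D_B(w)=\frac1h\sum_{l=h+1}^{2h}\sum_{t\in B}\bigl(f(z_{t,l},w)-f(z_{t,l},c)\bigr)\enspace .
\]
Each witness returns its contributions to $\nabla D_B(c)$, $D_B(y)$ and $\nabla D_B(y)$. The coordinator forms
\[
a(w)=\langle\nabla D_B(c),w-c\rangle,\quad a'(w)=D_B(y)+\langle\nabla D_B(y),w-y\rangle,\quad \ell_B=\max\{a,a'\}\leq D_B\enspace ,
\]
and replaces $p$ by $p\,e^{-\gamma\ell_B}/q_B$, where $q_B=\int_W p\,e^{-\gamma\ell_B}$. An epoch ends at an alarm, after $M$ blocks, or in round $T$. This completes the protocol, which depends on neither $\serial$ nor $S$.

\begin{thm}\label{thm:upper}
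For every sequence of distributions, dynamic centering satisfies
\[
\E R_P(T,k)\in\bigO\left(\Lambda^4\,\serial\left(1+\sqrt{\frac{kdS}{T}}\right)\right),\qquad
\E C_P(T,k)\in\bigO\left(\Lambda^3\,kdS\right)=\bigO\left(\Lambda^3\,\frac{d\serial^2}{T}\right)\enspace ,
\]
where the hidden constants are absolute.
\end{thm}

We prepare the proof with five lemmas. They use the following facts. A real random variable $\zeta$ with a log-concave density, mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(\zeta\geq0)\geq1/e$ and $\Pr(|\zeta|>r)\leq e^{1-r}$ \citep[Section~5]{lovasz2007}. Marginals of log-concave functions are log-concave, and a density on $\R$ that is a log-concave function times $e^{-\kappa r^2/2}$ has variance at most $1/\kappa$ \citep{brascamp1976}.

\begin{lm}\label{lm:geometry}
Every density $p$ of the protocol has the following properties.
\begin{enumerate}
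\item[(i)] $|x|_Q\leq\|x\|_*$ for all $x\in\R^d$.
\item[(ii)] If $|x|_Q=1$ and $y=c-\rho Qx$, then every closed halfspace containing $y$ has mass at least $1/9$. Moreover, $y\in W$ and $\|y-c\|\leq\rho$.
\item[(iii)] If an affine function $\phi$ has mean $0$ and standard deviation $\sigma\leq1/20$ under $p$, then $\E_pe^{-\phi}\leq1+3\sigma^2$.
\end{enumerate}
\end{lm}
\begin{proof}
The function $-\ln p$ is $d$-strongly convex on $W$. For $x\neq0$ it remains convex after subtracting $d\langle x,w\rangle^2/(2\|x\|_*^2)$. Hence the density of $\langle x,w\rangle$ is a log-concave function times $\exp(-dr^2/(2\|x\|_*^2))$, and its variance $|x|_Q^2/d$ is at most $\|x\|_*^2/d$. This is (i).

In (ii), every $b\neq0$ satisfies $\langle b,y-c\rangle\leq\rho|b|_Q$, which is a quarter of the standard deviation of $\langle b,w\rangle$. So the halfspace $\langle b,w\rangle\geq\langle b,y\rangle$ has mass at least $1/e-1/4>1/9$. In particular, no halfspace separates $y$ from $W$. By (i) we also have $\langle b,y-c\rangle\leq\rho\|b\|_*$, i.e., $\|y-c\|\leq\rho$.

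In (iii), the tail bound gives $\E_p|\phi|^i\leq e\,i!\,\sigma^i$, and thus $\E_pe^{-\phi}\leq1+e\sum_{i\geq2}\sigma^i\leq1+3\sigma^2$.
\end{proof}

From now on, $u$ is a fixed minimizer in~\eqref{eq:serial}. For an interval $I$ we write
\[
X(I)=\sum_{t\in I}\delta_t(c_t),\qquad A(I)=\sum_{t\in I}\delta_t(u_t),\qquad G_I(w)=\sum_{t\in I}\E_{z\sim\cD_t}\nabla f(z,w)\enspace .
\]
Then $R_P(T,k)=kX([T])$, $A([T])\leq\sqrt{ST/k}$ and $S_u\leq S$. Fix $w_0\in W$ and let
\[
\xi_{t,l}(w)=f(z_{t,l},w)-f(z_{t,l},w_0)-F_t(w)+F_t(w_0)\enspace .
\]
A \defemph{group} $\Gamma$ is either the set of witnesses or one of the sets $[g]$ with $g\leq h$. We abbreviate $|\Gamma|^{-1}\sum_{l\in\Gamma}\sum_{t\in I}$ by $\avg_{I,\Gamma}$.

\begin{lm}\label{lm:concentration}
There is an event $\good$ of probability at least $1-1/(kT)$ on which the following holds for all intervals $I$, groups $\Gamma$ and blocks $B$.
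\begin{enumerate}
\item[(i)] The numbers $\avg_{I,\Gamma}\xi_{t,l}(c_t)$, $\avg_{I,\Gamma}\xi_{t,l}(u_t)$ and $\avg_{I,\Gamma}\xi_{t,l}(v_{t,l})$ have absolute value at most $\lambda\sqrt{|I|/|\Gamma|}$. Here $v_{t,l}$ are the models that a token for $I$ would produce on its way through $\Gamma$.
\item[(ii)] $|\avg_{I,\Gamma}\nabla f(z_{t,l},c)-G_I(c)|_Q\leq\lambda\sqrt{|I|/|\Gamma|}$, where $c$ and $Q$ are those of the first round of $I$.
\item[(iii)] The model $c$ and the probe $y$ of $B$ satisfy $\sum_{t\in B}(F_t(y)-F_t(c))\leq D_B(y)+\rho\nu$.
\end{enumerate}
\end{lm}
\begin{proof}
In (i), order the inputs by rounds for the first two sums, and in the order of the token for the third. Each sum is then a martingale whose increments have conditional range at most $6$. By the Azuma--Hoeffding inequality, each bound fails with probability at most $2e^{-\lambda^2/18}$.

In (ii), condition on the history before $I$. By Lemma~\ref{lm:geometry}(i), we have a sum of $m=|I||\Gamma|$ independent centered vectors of norm at most $2$ in a Hilbert space. Its norm exceeds $\lambda\sqrt m$ with probability at most $2e^{-\lambda^2/8}$ \citep[Theorem~3.5]{pinelis1994}.

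In (iii), condition on the history before the block. Its last round and its probe are then determined by the inputs of the scouts and the draws $U$, on which we condition as well. The inputs of the witnesses in $B$ remain independent with their original distributions. Each term of $hD_B(y)$ lies in $[-\rho,\rho]$ by Lemma~\ref{lm:geometry}(ii), and $|B|\leq n$. By Hoeffding's inequality the bound fails with probability at most $e^{-\lambda^2/2}$.

There are at most $5kT^2$ events in total, each of probability at most $2(kT)^{-8}$.
\end{proof}

The next lemma shows that every violation is paid for, either by a drop of the normalizer $q_B$ or by excess loss.

\begin{lm}\label{lm:block}
On $\good$, every block satisfies $\ln q_B\leq\epsilon/200$. A block that ends with a violation also satisfies
\[
\ln q_B\leq\frac{\epsilon}{200}-\frac{\epsilon}{20}+\gamma X(B)\enspace .
\]
\end{lm}
\begin{proof}
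Dyadic intervals inside $B$ have length at most $n$, so their audits have $\eta\leq\nu$ by~\eqref{eq:group}. By Lemma~\ref{lm:concentration}(ii), the estimate $\widehat G$ after any initial part $I$ of $B$ and the subgradient of the witnesses satisfy
\begin{equation}\label{eq:estimate}
|\widehat G-G_I(c)|_Q\leq2\Lambda\nu=\theta,\qquad |\nabla D_B(c)-G_B(c)|_Q\leq\nu\leq\theta/2\enspace .
\end{equation}
There is no violation before the last round of $B$, and this round adds a vector of norm at most $1\leq\theta/2$ to $G_I(c)$. Hence $|\nabla D_B(c)|_Q\leq4\theta+\theta+\theta/2+\theta/2=6\theta$. Under $p$, the function $\gamma a$ therefore has mean $0$ and standard deviation at most $6\gamma\theta/\sqrt d=24\epsilon$. Lemma~\ref{lm:geometry}(iii) yields
\[
q_B\leq\E_pe^{-\gamma a}\leq1+3(24\epsilon)^2\leq1+\epsilon/200\enspace ,
\]
which gives the first claim.

Now let $B$ end with a violation. By~\eqref{eq:estimate} we have $|\nabla D_B(c)-\widehat G|_Q\leq3\theta/2$, and so
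\[
a(y)=-\rho\,\frac{\nabla D_B(c)^\top Q\widehat G}{|\widehat G|_Q}\leq-\rho\left(4\theta-\frac32\theta\right)=-\frac52\rho\theta\enspace .
\]
If $D_B(y)<-3\rho\theta/2$, then Lemma~\ref{lm:concentration}(iii) gives $X(B)\geq\sum_{t\in B}(F_t(c)-F_t(y))\geq\rho\theta$. Thus $\gamma X(B)\geq\epsilon$, and the second claim follows from the first.

Otherwise $a'(y)-a(y)\geq\rho\theta$. The set $H=\{w:a'(w)-a(w)\geq\rho\theta\}$ contains $y$ and is a closed halfspace or the whole space. It has mass at least $1/9$ by Lemma~\ref{lm:geometry}(ii). From $e^{-\gamma a}\geq1-|\gamma a|$ we get $\E_p[e^{-\gamma a}\mathbf 1_H]\geq1/9-24\epsilon\geq1/10$. Since $\gamma\ell_B\geq\gamma a+\epsilon$ on $H$,
\[
q_B\leq\E_pe^{-\gamma a}-(1-e^{-\epsilon})\,\E_p[e^{-\gamma a}\mathbf 1_H]\leq1+\frac{\epsilon}{200}-\frac{\epsilon}{20}\enspace .
\]
The second claim follows because $X(B)\geq0$.
\end{proof}

We call an epoch $E\subseteq[T]$ \defemph{quiet} if $u$ is constant on $E$ and $A(E)\leq K/200$. The distributions may still change arbitrarily often within such an epoch.

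\begin{lm}\label{lm:quiet}
On $\good$, a quiet epoch $E$ has $X(E)\leq K/50$ and fewer than $M/2$ violations.
\end{lm}
\begin{proof}
Let $\bar u$ be the value of $u$ on $E$. The normalizers of the blocks of $E$ telescope:
\[
\prod_Bq_B=\frac{\int_W\exp(-d\psi-\gamma\sum_B\ell_B)}{\int_W\exp(-d\psi)}\enspace .
\]
The denominator is at most the volume of $W$. We restrict the numerator to the set $(1-1/T)\bar u+W/T$, which has $T^{-d}$ times this volume. Since $\ell_B\leq D_B$ and $D_B$ is $|B|$-Lipschitz, we have $\sum_B\ell_B\leq\sum_BD_B(\bar u)+3$ on this set. With $\psi\leq1$, $3\gamma\leq d$ and Lemma~\ref{lm:concentration}(i) for the witnesses,
\[
\sum_B\ln q_B\geq-\gamma\sum_BD_B(\bar u)-3d\Lambda\geq\gamma X(E)-\gamma A(E)-2\gamma\lambda\sqrt{|E|/h}-3d\Lambda\enspace .
\]
Each of the three subtracted terms is at most $\epsilon M/200$. For the first this follows from $\gamma K=\epsilon M$, and for the third from the definition of $M$. For the second, $|E|\leq Mn$ gives the bound $2\gamma\nu\sqrt M\leq\gamma\theta\sqrt M=4\epsilon\sqrt{dM}\leq\epsilon M/200$. Thus
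\[
\sum_B\ln q_B\geq\gamma X(E)-\frac{3\epsilon M}{200}\enspace .
\]
The first claim of Lemma~\ref{lm:block} now yields $\gamma X(E)\leq\epsilon M/50$, i.e., $X(E)\leq K/50$. If there are $N$ violations, both claims together bound the left-hand side by $\epsilon M/200-\epsilon N/20+\gamma X(E)$. The excess loss cancels, and $N\leq2M/5$ remains.
\end{proof}

We turn to the alarms. On $\good$, Lemma~\ref{lm:concentration}(i) and $F_t(v_{t,l})\geq\min_WF_t$ give $Y_I\leq X(I)+2\eta$. If $u$ is constant on $I$, the same lemma and the regret bound of mirror descent give
\[
Y_I\geq X(I)-A(I)-2\eta-2\sqrt{|I|/g}\geq X(I)-A(I)-3\eta\enspace .
\]
With~\eqref{eq:group} and $5\nu\leq K$, every audit therefore satisfies, on $\good$,
\begin{align}
\text{alarm}\quad&\Longrightarrow\quad X(I)>K\sqrt{\Lambda U}\enspace ,\label{eq:sound}\\
\text{no alarm and $u$ constant on $I$}\quad&\Longrightarrow\quad X(I)-A(I)-5\lambda\sqrt{|I|/h}\leq2K\sqrt{\Lambda U}\enspace .\label{eq:complete}
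\end{align}

\begin{lm}\label{lm:epochs}
The number $J$ of epochs satisfies $\E J\leq19S$.
\end{lm}
\begin{proof}
Call an audit \emph{early} if the sum of $\delta_t(c_t)$ over the elapsed rounds of its epoch is at most $K/50$. Call an epoch \emph{unlucky} if one of its early audits has $X(I)>K\sqrt{\Lambda U}$. The value $X(I)$, and whether the audit is early, are determined before $U$ is drawn. So an early audit has this property with conditional probability $X(I)^2/(\Lambda K^2)$. Dyadic intervals of equal length are disjoint. Hence the sum of these probabilities over an epoch is at most $\Lambda(K/50)^2/(\Lambda K^2)=1/2500$. Given the history before it, an epoch is thus unlucky with probability at most $1/2500$. Consequently, the probability that at least $m/2$ of the first $m$ epochs are unlucky is at most $2^m2500^{-m/2}=25^{-m}$.

Suppose that $\good$ holds and that $J>m$ for an integer $m\geq16S$. We classify the first $m$ epochs. The numbers $K_j$ are non-increasing, and $n\geq16T/(Mm)$ gives
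\[
K_m\geq2\Lambda\lambda\sqrt{M/d}\,\sqrt{T/(mh)}\geq200\sqrt{T/(mk)}\enspace .
\]
So at most $S_u+200A([T])/K_m\leq S+\sqrt{Sm}\leq5m/16$ of these epochs are not quiet. A quiet epoch without an alarm has $M$ blocks, and by Lemma~\ref{lm:quiet} at least half of them last $n$ rounds. It takes at least $8T/m$ rounds, so there are at most $m/8$ such epochs. The remaining ones, at least $m/2$, are quiet and end with an alarm. By Lemma~\ref{lm:quiet} and~\eqref{eq:sound} they are unlucky.

Hence $\Pr(J>m)\leq25^{-m}+1/(kT)$ for $m\geq16S$. Summing over $0\leq m<T$ yields $\E J\leq16S+3\leq19S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first bound the communication. Given the past, the expected number of messages in an audit of $I$ is at most
\[
2\,\E(g-1)=2\sum_{i=1}^{h-1}\Pr\left(\frac{h|I|}{nU}>i\right)\leq2\sum_{i=1}^{h-1}\frac{h|I|}{ni}\leq\frac{2\Lambda h|I|}{n}\enspace .
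\]
The intervals audited in one epoch have total length at most $\Lambda Mn$, so these conditional expectations add up to at most $\Lambda^2Mk$ per epoch. Sending out the model and synchronizing take at most $2k$ messages per block. By Lemma~\ref{lm:epochs},
\[
\E C_P(T,k)\leq(\Lambda^2+2)Mk\,\E J\in\bigO(\Lambda^3kdS)\enspace .
\]

For the regret we have to control the changes that the audits miss. For each audited interval $I$ on which $u$ is constant, let $r(I)$ be the number $X(I)-A(I)-5\lambda\sqrt{|I|/h}$ clipped to $[0,2K\sqrt\Lambda]$. It is determined before $U$ is drawn. Call the audit a \emph{hit} if $2K\sqrt{\Lambda U}<r(I)$. This has conditional probability exactly $r(I)^2/(4\Lambda K^2)$. On $\good$, a hit raises an alarm by~\eqref{eq:complete}, so hits occur only among the at most $\Lambda$ audits in the last round of an epoch. Outside of $\good$ there are at most $2T$ hits. Therefore
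\[
\E\sum_Ir(I)^2=4\Lambda\,\E\sum_{\text{hits}}K^2\leq4\Lambda\left(\Lambda\,\E\sum_{j=1}^JK_j^2+K_1^2\right)\enspace .
\]
The choice of parameters gives $K_j^2\in\bigO\bigl(d\Lambda^5+\Lambda^4T/(jk)\bigr)$. With Lemma~\ref{lm:epochs} and $J\leq T$ we obtain
\begin{equation}\label{eq:missed}
\E\sum_Ir(I)^2\in\bigO\left(\Lambda^7(dS+T/k)\right)\enspace .
\end{equation}

Now cut $[T]$ at the ends of the epochs and at the changes of $u$. This gives at most $S+J$ pieces. Remove the last round of each piece, which contributes at most $3$ to $X([T])$, and split the rest into maximal dyadic intervals. The result is a family $\mathcal I$ of at most $2\Lambda(S+J)$ disjoint intervals. Each was audited without an alarm, and $u$ is constant on each. On $\good$, the upper clipping of $r(I)$ is inactive for them by~\eqref{eq:complete}. The Cauchy--Schwarz inequality gives, on $\good$,
\begin{align*}
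X([T])&\leq A([T])+3(S+J)+\sum_{I\in\mathcal I}\left(5\lambda\sqrt{|I|/h}+r(I)\right)\\
&\leq\sqrt{ST/k}+3(S+J)+\sqrt{2\Lambda(S+J)}\left(5\lambda\sqrt{T/h}+\sqrt{\textstyle\sum_Ir(I)^2}\right)\enspace .
\end{align*}
The complement of $\good$ contributes at most $3$ to the expected regret. We take expectations, apply Cauchy--Schwarz once more, and insert Lemma~\ref{lm:epochs} and~\eqref{eq:missed}:
\[
\E R_P(T,k)=k\,\E X([T])\in\bigO\left(\Lambda^4\left(\sqrt{SkT}+kS\sqrt d\right)\right)\enspace .
\]
This is the claim, since $\sqrt{SkT}=\serial$ and $kS\sqrt d=\serial\sqrt{kdS/T}$.
\end{proof}

Dynamic centering is thus consistent if $kdS\leq T$, i.e., if $d\serial^2\leq T^2$, and it is adaptive if $d\serial\leq kT$. For $d\leq k^2$ the first condition implies the second. As an example, suppose that the distribution changes in every round but one model remains optimal throughout. For $T\geq kd$, the protocol then has regret $\softO(\sqrt{kT})$ and sends $\softO(kd)$ messages, whereas adaptivity would allow $k^{3/2}\sqrt T$.

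\section{Lower Bounds for Distributed Online Learning Protocols}
We now show that both bounds of Theorem~\ref{thm:upper} are tight. Here a protocol may use shared randomness, additional coordinator nodes and messages of unlimited size, and it may know the serial loss bound. We only require that the model of a learner is a function of the random bits, its own earlier inputs, and the messages it has received together with their arrival times. In particular, silence may carry information.

\begin{thm}\label{thm:lower}
Let $W$ be the Euclidean unit ball in $\R^d$, and let $S\in\N$ satisfy $dS\leq T$. There is a convex $1$-Lipschitz loss such that the following holds for every protocol $P$ and for the family of all sequences with serial loss bound at most $\serial=\sqrt{SkT}$.
\begin{enumerate}
\item[(i)] On some sequence of the family, $\E R_P(T,k)\geq\frac1{10}\,\serial\bigl(1+\sqrt{kdS/T}\bigr)$.
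\item[(ii)] If $\E C_P(T,k)\leq kdS/8$ on all sequences of the family, then $\E R_P(T,k)\geq\frac1{17}\sqrt k\,\serial$ on one of them.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\alpha=1/\sqrt d$ and $\tau=\lfloor T/(dS)\rfloor$, so that $dS\tau\geq T/2$. An input is a pair $(j,s)\in[d]\times\{-1,1\}$, with loss $f((j,s),w)=|w_j-\alpha s|$. We construct a random sequence with $S$ phases, each consisting of $d$ periods of $\tau$ rounds. Every period has its own independent uniform sign $b$. In the $j$-th period of a phase, the inputs are $(j,s)$ with $\Pr(s=b)=(1+\beta)/2$, where $\beta\in(0,1]$ is chosen below. Any remaining rounds repeat the last distribution.

In this period, $F_t(w)=\alpha-\beta bw_j$ for $|w_j|\leq\alpha$, and clipping $w_j$ to $[-\alpha,\alpha]$ does not increase the loss. If $x$ is the clipped value of $w_j$, then
\begin{equation}\label{eq:clip}
\delta_t(w)\geq\beta(\alpha-bx)\in[0,2\alpha\beta]\enspace .
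\end{equation}
The vector of the $d$ signs of a phase, multiplied by $\alpha$, lies in $W$ and is optimal in every round of that phase. So every realization belongs to the family, and it suffices to bound the regret on average over the signs.

Suppose that $x\in[-\alpha,\alpha]$ is a function of $m$ inputs of a period and of variables that are independent of these inputs and of $b$. Let $\beta=1/(3\sqrt m)$. The Kullback--Leibler divergence between the two laws of one input is $\beta\ln\frac{1+\beta}{1-\beta}\leq4\beta^2$. By Pinsker's inequality, the two laws of the $m$ inputs have total variation distance at most $\beta\sqrt{2m}\leq1/2$. Hence $\E[bx]\leq\alpha/2$ and
\begin{equation}\label{eq:twopoint}
\E[\beta(\alpha-bx)]\geq\alpha\beta/2\enspace .
\end{equation}

For (i), take $m=k\tau$. Then~\eqref{eq:twopoint} applies to every model used in the period, and the expected regret is at least
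\[
dS\cdot k\tau\cdot\frac{\alpha}{6\sqrt{k\tau}}=\frac{\sqrt{Sk\cdot dS\tau}}{6}\geq\frac{\serial}{9}\enspace .
\]
Alternatively, take $\beta=1$. The models in the first round of a period are independent of its sign, so the expected regret is at least $dS\cdot k\alpha=\serial\sqrt{kdS/T}$. The larger of these two bounds is at least the one claimed.

For (ii), take $m=\tau$, and assign the messages sent after a round to the period of that round. Fix a learner and a period, and consider the models that the learner would use if it received no message during this period. They depend only on its own $\tau$ inputs, the random bits and the history before the period, so~\eqref{eq:twopoint} applies to them. They coincide with its actual models unless it does receive a message in the period, which happens with some probability $\pi$. By~\eqref{eq:clip}, its expected regret in the period is at least $\tau\alpha\beta(1/2-2\pi)$. The sum of $\pi$ over all $kdS$ pairs of a learner and a period is at most $\E C_P(T,k)\leq kdS/8$. The expected regret is therefore at least
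\[
\tau\alpha\beta\left(\frac{kdS}{2}-\frac{kdS}{4}\right)=\frac{k\sqrt{S\cdot dS\tau}}{12}\geq\frac{k\sqrt{ST}}{17}=\frac{\sqrt k\,\serial}{17}\enspace .\qedhere
\]
\end{proof}

Learners that each run the serial algorithm in isolation have expected regret $\bigO(\sqrt k\,\serial)$. So there is a threshold at $kdS=d\serial^2/T$ messages. With an eighth of this amount, the worst-case regret is of the same order as without communication. With a polylogarithmic multiple of it, the worst-case regret is that of unlimited communication, up to logarithmic factors.

The two theorems also decide when efficient protocols exist. Consider the setting of Theorem~\ref{thm:lower} with $k$ growing faster than every power of $\log T$. (For polylogarithmic $k$, isolated learners are already efficient in our sense.) A consistent protocol exists if and only if $d\serial^2\in\softO(T^2)$. An efficient one exists if and only if, in addition, $d\serial\in\softO(kT)$. In both cases dynamic centering is such a protocol. The second condition is a real restriction. For $S=1$, $k=T^{1/5}$ and $d=T^{4/5}$, consistency is possible but requires $\Omega(T)$ messages, while adaptivity allows only $\softO(T^{4/5})$.

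\section{Conclusion}
For convex Lipschitz losses under arbitrary drift, the worst-case communication needed to retain the serial tracking bound $\serial$ is $d\serial^2/T$ up to logarithmic factors, and a single protocol attains it for all $\serial$. The upper bound holds in every geometry suited to mirror descent, and the lower bound already holds on the Euclidean ball. Our protocol is designed to save messages only. Its learners store the inputs of an epoch, its audits pass messages sequentially between two rounds, and its coordinator computes moments of log-concave densities. It remains open whether a protocol as light as dynamic averaging can reach the same bound. Two further questions are whether the logarithmic factors can be removed, and how much communication is needed to retain serial bounds that depend on the path length of the reference models.

\begin{small}
\begin{thebibliography}{99}

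\bibitem[Andoni et~al.(2011)]{andoni2011}
A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem[Auer et~al.(2019)]{auer2019}
P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.

\bibitem[Balcan et~al.(2012)]{balcan2012}
M.-F. Balcan, A.~Blum, S.~Fine, and Y.~Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.

\bibitem[Bertsimas and Vempala(2004)]{bertsimas2004}
D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[Besbes et~al.(2015)]{besbes2015}
O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5), 2015.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4), 1976.

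\bibitem[Daniely et~al.(2015)]{daniely2015}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[Dekel et~al.(2012)]{dekel2012}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Ganguly and Aggarwal(2022)]{ganguly2022}
B.~Ganguly and V.~Aggarwal. Online federated learning via non-stationary detection and adaptation amidst concept drift. arXiv:2211.12578, 2022.

\bibitem[Gopi et~al.(2023)]{gopi2023}
S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization in general norms. In \emph{SODA}, 2023.

\bibitem[Gr\"unbaum(1960)]{grunbaum1960}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.

\bibitem[Herbster and Warmuth(1998)]{herbster1998}
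M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2), 1998.

\bibitem[Kamp et~al.(2014)]{kamp2014}
M.~Kamp, M.~Boley, D.~Keren, A.~Schuster, and I.~Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. In \emph{ECML PKDD}, 2014.

\bibitem[Kamp et~al.(2016)]{kamp2016}
M.~Kamp, S.~Bothe, M.~Boley, and M.~Mock. Communication-efficient distributed online learning with kernels. In \emph{ECML PKDD}, 2016. arXiv:1911.12899.

\bibitem[Kamp et~al.(2019)]{kamp2019}
M.~Kamp, M.~Boley, M.~Mock, D.~Keren, A.~Schuster, and I.~Sharfman. Adaptive communication bounds for distributed online learning. arXiv preprint, November 2019.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[Mhaisen and Iosifidis(2026)]{mhaisen2026}
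N.~Mhaisen and G.~Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

\bibitem[Pasteris et~al.(2024)]{pasteris2024}
S.~Pasteris, C.~Hicks, V.~Mavroudis, and M.~Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

\bibitem[Patel et~al.(2023)]{patel2023}
K.~K. Patel, L.~Wang, A.~Saha, and N.~Srebro. Federated online and bandit convex optimization. In \emph{ICML}, 2023. arXiv:2311.17586.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability}, 22(4), 1994.

\bibitem[Salgia et~al.(2023)]{salgia2023}
S.~Salgia, T.~Gabay, Q.~Zhao, and K.~Cohen. A communication-efficient adaptive algorithm for federated learning under cumulative regret. arXiv:2301.08869, 2023.

\bibitem[Shalev-Shwartz(2012)]{shalev2012}
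S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2), 2012.

\bibitem[Sherman and Koren(2021)]{sherman2021}
U.~Sherman and T.~Koren. Lazy OCO: Online convex optimization on a switching budget. In \emph{COLT}, 2021. Corrected version: arXiv:2102.03803.

\bibitem[Wang et~al.(2020)]{wang2020}
Y.~Wang, J.~Hu, X.~Chen, and L.~Wang. Distributed bandit learning: Near-optimal regret with efficient communication. In \emph{ICLR}, 2020. arXiv:1904.06309.

\bibitem[Wei and Luo(2021)]{wei2021}
C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.

\end{thebibliography}
\end{small}
\end{document}
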